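# The Value of Migration for Multi-Parameter Jobs in the Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost in the $d$-dimensional Renting Servers in the Cloud problem (*RSiC*) by forbidding jobs to change servers, when the whole input is known in advance. In one dimension the loss is a constant factor. We show that in $d$ dimensions one migration per job can reduce the optimal rental time by a factor of $\Theta(\min\{d,1+\log\mu\})$, where job durations lie in $[1,\mu]$. Up to a constant, unlimited migration never saves a larger factor.

More generally, the worst-case ratio between the optima with $k$ and with $K\ge 2k+1$ migrations per job is $\Theta(\min\{d,1+\log\mu/\log(k+2)\})$. For all finite $K>k$ it is $\Theta(1+d(K-k)/K)$, provided $\mu\ge(4K+4)^{d/2}$. We also determine, up to a constant, the loss against unlimited migration when the jobs pool their budgets. With one migration per job on average, it is only $\Theta(1+\log\min\{d,\mu\})$.

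Finally, for every fixed $d$ we approximate the migration-free optimum within $\ln d+O(1)$ in polynomial time.

## 1 Introduction

In bin packing, items have to be distributed among as few bins as possible. When items come and go over time, and a bin is paid for as long as it is nonempty, one obtains MinUsageTime dynamic bin packing [15], also called *RSiC*. Its items are jobs and its bins are servers. A job usually needs several resources, so Murhekar, Arbour, Mai and Rao [18] and Li, Masoori, Narayanan and Pankratov [14] studied the version in which sizes are $d$-dimensional vectors.

Both papers require an algorithm to leave each job where it was first placed, but they use different benchmarks. In [18] the optimum may repack all jobs at any moment. In [14] the problem is posed with irrevocable assignments, and the optimum is an offline solution of that problem. In one dimension these benchmarks agree up to a constant factor [11, 19].

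The direct-sum theorem of [14] lifts one-dimensional algorithms to $d$ dimensions at the price of a factor $d$. The lower bounds of [14], which come from online graph coloring, recover most of this factor by hiding the future from the algorithm. This suggests a question that, to our knowledge, has not been considered.

> *Does the factor $d$ remain when the future is known, and the only handicap is that jobs cannot move? If so, how many moves remove it?*

We show that it does remain when $\log\mu=\Omega(d)$, even against a schedule that moves each job only once. When $\mu$ is unrestricted, no fixed number of moves per job removes it.

### Our contributions

Let $\mathrm{OPT}_k$ be the optimal offline cost when each job may migrate at most $k$ times. Let $\gamma_{k,K}(d,\mu)$ be the supremum of $\mathrm{OPT}_k/\mathrm{OPT}_K$ over $d$-dimensional instances with durations in $[1,\mu]$. All hidden constants in this paper are absolute.

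- For $k\ge0$ and $2k+1\le K\le\infty$, we prove (Theorem 5.3) that
$$\gamma_{k,K}(d,\mu)=\Theta\Big(\min\Big\{d,\ 1+\frac{\log\mu}{\log(k+2)}\Big\}\Big).$$
In particular, the two benchmarks above differ by $\Theta(\min\{d,1+\log\mu\})$ in the worst case. No prediction or lookahead allows a migration-free algorithm to beat this ratio against the repacking optimum.

- We determine the value of each further migration. For integers $0\le k<K$ and $\mu\ge(4K+4)^{d/2}$, we have $\gamma_{k,K}(d,\mu)=\Theta(1+d(K-k)/K)$ (Theorem 5.4). Thus, for large $\mu$, the $K$-th migration is worth a factor of $\Theta(1+d/K)$ in the worst case.

- These lower bounds use very finely graded sizes. With sizes in $\{0,1/d,1\}^d$, as in the lower bounds of [14], one migration per job can still save a factor of $\Omega(\min\{d/\log d,1+\log\mu\})$ for $d\ge2$ (Theorem 5.5).

- Suppose that $n$ jobs share a budget of $\alpha n$ migrations, where $\alpha>0$. Then the worst-case ratio to $\mathrm{OPT}_\infty$ is (Theorem 6.2)
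$$\Theta\Big(\min\Big\{d,\ 1+\frac{\log\min\{\mu,\ d+d/\alpha\}}{\log(\alpha+2)}\Big\}\Big).$$
Pooling the budget therefore has the same effect as capping $\mu$ at $d+d/\alpha$.

- For unrestricted $\mu$, the first result rules out an $o(d)$-approximation of $\mathrm{OPT}_0$ whose analysis bounds the optimum one time instant at a time. We nevertheless give a polynomial-time $(\ln d+O(1))$-approximation for every fixed $d$ (Theorem 7.1). The order $\log d$ is optimal unless P = NP.

### Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds for per-job budgets. Section 6 treats pooled budgets, and Section 7 gives the approximation algorithm. Section 8 lists open problems.

## 2 Previous Work

Li, Tang and Cai [15] introduced the one-dimensional problem. Khandekar et al. [11] and Ren and Tang [19] gave offline migration-free schedules of cost $O(\mathrm{util}+\mathrm{span})$, in the notation of Section 3. These results give $\gamma_{0,\infty}(1,\mu)=O(1)$. Replacing each size by its largest coordinate then gives $\gamma_{0,\infty}(d,\mu)=O(d)$ and an $O(d)$-approximation. We know of no earlier superconstant lower bound on this gap, and of no earlier $o(d)$-approximation for unrestricted durations.

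Work in $d$ dimensions has concentrated on online algorithms. Murhekar et al. [18] bounded the competitive ratio of *FirstFit* between $(\mu+1)d$ and $(\mu+2)d+1$. Li et al. [14] analyzed monotone *AnyFit* algorithms, and lifted the clairvoyant algorithm of Azar and Vainstein [2] to one with ratio $\Theta(d\sqrt{\log\mu})$. Lee and Tang [13] improved the upper bound for *Greedy* to $(\mu+2)d+1$.

Migration in bin packing has also been studied online. Gupta et al. [7] consider the number of bins in one dimension. Mellou, Molinaro and Zhou [17], whose question is closest to ours, study how a total migration budget affects the usage time in one dimension. Berndt et al. [4] treat dynamic vector packing, with $d$ regarded as a constant and migration charged by volume.

Offline gaps between migratory and non-migratory schedules are known in deadline scheduling. The gap in the number of identical machines is two [16], and the gap in throughput under restricted assignment can be logarithmic in the number of jobs [9].

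Our lower bounds build on three ideas.

- The adversary of Halldórsson and Szegedy [8], as adapted in [14], makes a job compatible with several of its own servers and conceals which one it uses. See also [1] for the connection between coloring and vector packing. In our instances the job visits these servers in turn.
- Unfolding an online game into an offline instance is a method developed for geometric coloring by Krawczyk and Walczak [12].
- Balogh et al. [3] use nearly full coordinates, together with tiny entries on widely separated scales, to control which items fit together.

The arrangement in Section 5 needs only two coordinates, and a constant factor in $\mu$, for each constant increment of the gap $\gamma_{0,1}$. This is what makes the bounds tight.

## 3 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. An instance $\sigma$ is a finite set of jobs. A job $r$ has an arrival time $a(r)$, a finishing time $f(r)>a(r)$, and a nonzero size $s(r)\in[0,1]^d$. It is *alive* during $I(r)=[a(r),f(r))$, and its *duration* is $|I(r)|$. Let $\sigma(t)$ be the set of jobs alive at time $t$, and put
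$$\mathrm{span}(\sigma)=\Big|\bigcup_{r\in\sigma}I(r)\Big|,\qquad \mathrm{util}(\sigma)=\sum_{r\in\sigma}|I(r)|\,\|s(r)\|_\infty .$$

A set $Q$ of jobs *fits* if $\|\sum_{r\in Q}s(r)\|_\infty\le1$. In that case
$$\sum_{r\in Q}\|s(r)\|_\infty\le d.\tag{1}$$
Let $V(Q)$ be the least number of sets that fit into which $Q$ can be partitioned.

A *schedule* cuts each $I(r)$ into finitely many half-open intervals and assigns each of them to a server. At every time, the jobs on each server must fit. A change of server within $I(r)$ is a *migration* of $r$. A server is *active* while it holds a job, and the *cost* is the total active time of all servers. Reusing an idle server costs the same as renting a new one.

Thus $\mathrm{OPT}_k(\sigma)$ is the optimal cost with at most $k$ migrations per job, and $\mathrm{OPT}_\infty(\sigma)$ is the optimal cost with no restriction. We write $\overline{\mathrm{OPT}}_\alpha(\sigma)$ for the optimal cost with at most $\alpha|\sigma|$ migrations in total. Let $\bar\gamma_\alpha(d,\mu)$ be the supremum of $\overline{\mathrm{OPT}}_\alpha/\mathrm{OPT}_\infty$ over $d$-dimensional instances with durations in $[1,\mu]$. All the ratios that we consider are at least 1. They are nondecreasing in $d$, since sizes can be padded with zeros.

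**Example 3.1.** Let $r_1$ and $r_2$ have size $(0.6,0.2)$ and be alive during $[0,2)$ and $[1,3)$. Let $r_3$ have size $(0.2,0.6)$ and be alive during $[0,3)$. The first two jobs need different servers. Adding $r_3$ to either server extends its active time by one, so $\mathrm{OPT}_0=5$. If $r_3$ starts with $r_1$ and joins $r_2$ at time 2, the cost is $\mathrm{OPT}_1=\mathrm{OPT}_\infty=4$.

**Proposition 3.2** (cf. [18]). $\mathrm{OPT}_\infty(\sigma)=\int V(\sigma(t))\,dt\ge\max\{\mathrm{span}(\sigma),\mathrm{util}(\sigma)/d\}$.

*Proof.* At least $V(\sigma(t))$ servers are active at time $t$, and repacking at every arrival and departure achieves this number. It is at least 1 when $\sigma(t)\ne\emptyset$, and at least $\frac1d\sum_{r\in\sigma(t)}\|s(r)\|_\infty$ by (1). ∎

Let $\Phi$ be one of the set functions
$$V(Q),\qquad \Phi_1(Q)=\Big\lceil\sum_{r\in Q}\|s(r)\|_\infty\Big\rceil,\qquad \Phi_2(Q)=\Big\lceil\Big\|\sum_{r\in Q}s(r)\Big\|_\infty\Big\rceil .$$
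Each is monotone and subadditive, and is at least 1 on nonempty sets. The *$\Phi$-width* of $\sigma$ is $\max_t\Phi(\sigma(t))$. The next lemma classifies jobs by their bottlenecks, as is common for unsplittable flow on paths (see, e.g., [6]).

**Lemma 3.3.** *Every instance $\sigma$ can be partitioned into classes $\sigma_w$, for $w\in\{4,8,16,\dots\}$, such that $\sigma_w$ has $\Phi$-width at most $w$ and*
$$\sum_w w\cdot\mathrm{span}(\sigma_w)\le8\int\Phi(\sigma(t))\,dt .$$
*For $\Phi_1$ and $\Phi_2$, the partition can be found in polynomial time.*

*Proof.* For each job $r$, choose $t_r\in I(r)$ minimizing $\Phi(\sigma(t_r))$. Put $r$ in $\sigma_w$ if $w/4\le\Phi(\sigma(t_r))<w/2$.

Fix a time $t$. The jobs $r\in\sigma_w(t)$ with $t_r\le t$ are all alive at the largest of their times $t_r$. They therefore form a set of $\Phi$-value less than $w/2$. The same holds for those with $t_r>t$, using the smallest $t_r$. Hence $\Phi(\sigma_w(t))\le w$.

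If $\sigma_w(t)\neq\emptyset$, then $w\le4\Phi(\sigma(t))$. The powers of two with this property sum to at most $8\Phi(\sigma(t))$. Integrating over $t$ gives the inequality. ∎

## 4 Eliminating Migrations

We use two ways of building schedules. The first looks only at the largest coordinate of each job. It is known with better constants [11, 19], and we include a short proof.

**Lemma 4.1.** *Every instance $\sigma$, with arbitrary positive durations, has a migration-free schedule of cost at most $32(\mathrm{util}(\sigma)+\mathrm{span}(\sigma))$. It can be found in polynomial time.*

*Proof.* Apply Lemma 3.3 with $\Phi_1$, and consider a class $\sigma_w$. Give every job with $\|s(r)\|_\infty>1/2$ its own server. Fewer than $2w$ of these jobs are alive at once.

Place the other jobs in order of arrival on $2w$ further servers, keeping the sum of $\|s(r)\|_\infty$ on each server at most 1. If some job could not be placed, each of these sums would exceed $1/2$, contradicting the width bound.

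The total cost is at most
$$\sum_w4w\cdot\mathrm{span}(\sigma_w)\le32\int\Phi_1(\sigma(t))\,dt\le 32(\mathrm{util}(\sigma)+\mathrm{span}(\sigma)).\qquad∎$$

The second way follows optimal packings taken at regularly spaced times.

**Lemma 4.2.** *Let $\sigma$ have $V$-width at most $w$, and let $k\ge0$ be an integer.*

*(a) If all durations are at least $\tau$, there is a schedule with at most $3w$ active servers at any time, in which migrations occur only at multiples of $\tau$. In this schedule, every job of duration at most $(2k+2)\tau$ migrates at most $k$ times.*

*(b) If the ratio of any two durations is at most $\mu$, there is a schedule with at most $k$ migrations per job and at most $3w(1+\log_{2k+2}\mu)$ active servers at any time.*

*Proof.* (a) For each $u\in\tau\mathbb Z$, fix a packing $\Pi_u$ of $\sigma(u)$ on at most $w$ servers. Use different servers for different $u$.

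Let $u_1<u_2<\cdots$ be the multiples of $\tau$ in $I(r)$; there is at least one. On arrival, job $r$ takes its place in $\Pi_{u_1}$. At each of the times $u_3,u_5,\dots$ that exists, it moves to its place in the packing for that time.

Each server only holds jobs from one set of one packing, so the schedule is feasible. The servers of $\Pi_u$ are active only within $(u-\tau,u+2\tau)$, and each time lies in at most three such intervals. If $|I(r)|\le(2k+2)\tau$, then $I(r)$ contains at most $2k+2$ multiples of $\tau$, so $r$ uses at most $k+1$ packings.

(b) Let $\tau$ be the smallest duration. For each $i\geq0$, apply (a) separately to the jobs with durations in $[(2k+2)^i\tau,(2k+2)^{i+1}\tau)$. ∎

**Theorem 4.3.** *For all $d\ge1$, $\mu\ge1$ and integers $k\ge0$,*
$$\gamma_{k,\infty}(d,\mu)\le\min\{64d,\ 24(1+\log_{2k+2}\mu)\}.$$

*Proof.* The first bound follows from Lemma 4.1 and Proposition 3.2. For the second, apply Lemma 3.3 with $V$, and use Lemma 4.2(b) on every class. ∎

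**Theorem 4.4.** *For all $d\ge1$, $\mu\ge1$ and integers $0\le k<K$,*
$$\gamma_{k,K}(d,\mu)\le33+128\,d\,\frac{K-k}{K+1}.$$

*Proof.* Put $\eta=(K-k)/(K+1)$. Take a schedule of cost $C$ with at most $K$ migrations per job. Write each $I(r)$ as a union of exactly $K+1$ consecutive pieces, possibly empty, on each of which $r$ stays on one server.

There are at least $\lfloor\frac{K+1}{K-k+1}\rfloor\ge\frac1{4\eta}$ disjoint blocks of $K-k+1$ consecutive pieces. One of them has length at most $4\eta|I(r)|$. Remove this block from the schedule and, if it is nonempty, regard it as a new job of size $s(r)$.

By Proposition 3.2, the new jobs have utilization at most $4\eta dC$ and span at most $C$. Schedule them on fresh servers by Lemma 4.1. Each original job now has at most $k+1$ pieces, and the cost is at most $C+32(4\eta d+1)C$. ∎

## 5 Lower bounds via nested intervals

The instances have $h$ levels of jobs, with geometrically decreasing durations. In the intended schedule the servers are numbered by integers, and each job walks along them in equal steps. A job is compatible only with those longer jobs that are currently near its walk. Two jobs can then share a server with a third, shorter job only when their walks meet. This makes it hard to keep more than two jobs together without migrating.

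### 5.1 The construction

Fix integers $h\ge1$ and $B\ge2$, and positive integer *steps* $g_1,\dots,g_h$. Put
$$M=4B,\qquad N=B\max_j g_j,\qquad T=M^{h-1},\qquad \ell_j=M^{h-j}.$$

For each *level* $j\in[h]$, cut $[0,T)$ into half-open *periods* of length $\ell_j$. Cut each period into $B$ equal half-open *stages*, numbered $0,\dots,B-1$. Let $b_j(t)$ be the number of the level-$j$ stage containing $t$. If $i<j$, every level-$j$ period lies inside a single level-$i$ stage.

Fix a set of $H$ *types*. Each type has a level, and each level has at least one type. For each type of level $j$, each level-$j$ period $P$, and each *label* $x\in[N]$, there is one job $r$ with $I(r)=P$. Its *position* at time $t\in P$ is
$$p(r,t)=x+b_j(t)\,g_j .$$
A type of level $j$ has $n_j=NM^{j-1}$ jobs, and $n_j\ell_j=NT$. All durations lie in $[1,M^{h-1}]$.

Each job $r$ will be given a *reach* $R(r)\subseteq\mathbb Z$ containing its $B$ positions. We will choose the steps, reaches and sizes so that two properties hold.

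**(P1)** A set of jobs alive at time $t$ fits if and only if its members have distinct types, and $p(r,t)\in R(r')$ for any two members $r,r'$ such that $r$ has smaller level than $r'$.

**(P2)** Let $\Delta_j$ be the set of all differences $u-v$, where $u$ and $v$ lie in the reach of one job of level greater than $j$. Then no two elements of $\Delta_j$ differ by any of $g_j,2g_j,\dots,(B-1)g_j$.

**Lemma 5.1.** *Assume (P1) and (P2). Take any schedule, and choose one type of each level. Let $k_j$ be the average number of migrations of the jobs of the chosen type of level $j$. If $\frac1h\sum_jk_j\le\kappa\le B-2$, then the schedule costs at least*
$$\frac{h(B-1-\kappa)}{8B}\cdot\mathrm{OPT}_{B-1}.$$

*Proof.* First consider the schedule that keeps $r$ on server $p(r,t)$ at time $t$. Jobs of one type that are alive together have different positions, and the position of a job lies in its own reach. So this schedule is feasible by (P1). It moves every job $B-1$ times and uses only servers in $[2N]$. Hence
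$$\mathrm{OPT}_{B-1}\le2NT.\tag{2}$$

Now take the given schedule and delete all jobs whose type was not chosen. This does not increase the cost. At any time in $[0,T)$ there remain exactly $hN$ alive jobs, and each server holds at most one job of each level.

The *leader* of $r$ at time $t$ is the job of smallest level on its server, possibly $r$ itself. Let $L(r)$ be the number of distinct leaders of $r$ during $I(r)$. Call $r$ *inner* at time $t$ if its server holds both a job of smaller level and a job of larger level.

**Claim 1.** *A job $r$ of level $j$ is inner for a total time of at most $L(r)\ell_j/B$.*

Suppose that $r$ is inner at time $t$, with leader $r^*$. Let $r'$ be a job of level greater than $j$ on the same server. By (P1), both $p(r,t)$ and $p(r^*,t)$ lie in $R(r')$, so
$$p(r,t)-p(r^*,t)\in\Delta_j .$$
Since $r^*$ has smaller level than $r$, its position is constant throughout $I(r)$. The positions of $r$ in two different stages differ by one of $g_j,\dots,(B-1)g_j$. By (P2), the displayed condition holds in at most one stage of $I(r)$ for this $r^*$. Summing over the leaders proves the claim.

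**Claim 2.** *The sum of $L(r)$ over the jobs of level $j$ is at most $n_j(1+k_j)+2\sum_{i<j}k_in_i$.*

The leader of $r$ is determined by the jobs of smaller level on its server. No job of smaller level arrives or departs in the interior of $I(r)$. So the leader can change only if $r$ migrates, or if $r$ stays and a job of smaller level migrates to or from its server.

There are $k_jn_j$ migrations at level $j$. A migration at a smaller level involves two servers, and at most one job of level $j$ stays on each of them. Counting also the $n_j$ initial leaders proves the claim.

We have $n_i\ell_j=NT\,M^{i-j}$. By the two claims, the total time that jobs spend being inner is at most
$$\frac{NT}{B}\sum_{j=1}^h\Big(1+k_j+2\sum_{i<j}k_iM^{i-j}\Big)\le\frac{hNT}{B}\Big(1+\kappa+\frac{2\kappa}{M-1}\Big)\le\frac{hNT}{B}\Big(\kappa+\frac32\Big).$$
The last step uses $\kappa\le B-2$ and $M=4B$.

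An active server holds at most two jobs that are not inner. The cost is therefore at least
$$\frac{hNT}{2}\cdot\frac{B-\kappa-3/2}{B}\ \ge\ \frac{hNT(B-1-\kappa)}{4B},$$
because $B-1-\kappa\ge1$. Together with (2), this proves the lemma. ∎

### 5.2 Two coordinates per type

**Lemma 5.2.** *For all $h$ and $B$, and every set of $H$ types, there are steps, reaches and sizes in $[0,1]^{2H}$ satisfying (P1) and (P2).*

*Proof.* Let $g_j=(2B)^{h-j}$. For a job $r$ of level $j$ and label $x$, let $R(r)$ consist of all integers in $[x,x+(B-1)g_j]$. For $j<h$, each element of $\Delta_j$ has absolute value at most $(B-1)g_{j+1}<g_j/2$. Also $\Delta_h=\emptyset$. This gives (P2).

Put $\beta=H+1$, and let $\varepsilon>0$ be small. Each type $\theta$ owns two coordinates. If $\theta$ has level $i$, the entries in these coordinates are as follows.

- A job of type $\theta$ and label $y$ has entries $(1-H\varepsilon\beta^{y},\ 1-H\varepsilon\beta^{-y})$.
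- Let $r'$ have level greater than $i$. The function $b_i$ is constant on $I(r')$, and the integers $y$ with $y+b_ig_i\in R(r')$ form an interval $\{u,\dots,v\}$. The job $r'$ has entries $(\varepsilon\beta^{u},\ \varepsilon\beta^{-v})$.
- Every other job has entries $(0,0)$.

Choose $\varepsilon$ so that $H\varepsilon\beta^{e}<1/2$ for each of the finitely many exponents $e$ that occur.

Suppose that a set of jobs alive at time $t$ fits. Its types are distinct, since a job has entries greater than $1/2$ in the coordinates of its own type. Let $r$ be a member of type $\theta$ and label $y$, and let $r'$ be a member of larger level. The coordinates of $\theta$ give
$$\beta^u\le H\beta^y\qquad\text{and}\qquad\beta^{-v}\le H\beta^{-y}.$$
Since $\beta>H$ and the exponents are integers, $u\le y\le v$. That is, $p(r,t)\in R(r')$.

Conversely, take a set satisfying the conditions in (P1). It has at most $H$ members. Consider the coordinates of a type $\theta$. If no member has type $\theta$, both loads are below $1/2$. Otherwise, let $y$ be the label of that member. Every member of larger level has $u\le y\le v$. So the first load is at most
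$$1-H\varepsilon\beta^y+(H-1)\varepsilon\beta^y<1.$$
The same calculation with $-y$ in place of $y$ bounds the second load. ∎

**Theorem 5.3.** *For all $d\ge1$, $\mu\ge1$, integers $k\ge0$, and $2k+1\le K\le\infty$,*
$$\gamma_{k,K}(d,\mu)=\Theta\Big(\min\Big\{d,\ 1+\frac{\log\mu}{\log(k+2)}\Big\}\Big).$$

*Proof.* The upper bound follows from Theorem 4.3, because $\mathrm{OPT}_K\ge\mathrm{OPT}_\infty$.

The lower bound is trivial for $d=1$. For $d\geq2$, take $B=2k+2$, one type per level, and
$$h=\min\{\lfloor d/2\rfloor,\ 1+\lfloor\log_M\mu\rfloor\}.$$
The instance of Lemma 5.2 has at most $d$ coordinates and durations in $[1,\mu]$. Lemma 5.1 with $\kappa=k$ gives
$$\mathrm{OPT}_k\ge\frac h{16}\mathrm{OPT}_{2k+1}\ge\frac h{16}\mathrm{OPT}_K.$$
Since $M=8k+8\le(k+2)^3$, this has the claimed order. ∎

Repeating the instance on disjoint time intervals multiplies both optima by the number of copies. An additive constant therefore does not weaken the lower bound.

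**Theorem 5.4.** *For all $d\ge1$, integers $0\le k<K$, and $\mu\ge(4K+4)^{d/2}$,*
$$\gamma_{k,K}(d,\mu)=\Theta\Big(1+d\,\frac{K-k}{K}\Big).$$

*Proof.* The upper bound is Theorem 4.4. For the lower bound, the ratio is always at least 1, so we may assume $d\ge2$. Take $B=K+1$, $h=\lfloor d/2\rfloor$ and one type per level. All durations are at most $(4K+4)^{h-1}\le\mu$. Lemmas 5.1 and 5.2, with $\kappa=k$, give a ratio of at least $\frac{h(K-k)}{8(K+1)}$. ∎

### 5.3 Coarse sizes

The entries in Lemma 5.2 range over many orders of magnitude. Cover-free families [10] avoid this, at the cost of a factor $\log d$.

**Theorem 5.5.** *For all $d\ge2$ and $\mu\ge1$, there is an instance with durations in $[1,\mu]$ and sizes in $\{0,1/d,1\}^d$ such that*
$$\frac{\mathrm{OPT}_0}{\mathrm{OPT}_1}=\Omega\Big(\min\Big\{\frac d{\log d},\ 1+\log\mu\Big\}\Big).$$

*Proof.* Take $B=2$, one type per level, and $g_j=2j-1$. Then $M=8$ and $N=4h-2$. Give a job of level $j$ and label $x$ the reach $\{x,x+g_j\}$.

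We have $\Delta_j\subseteq\{0\}\cup\{\pm g_l:l>j\}$. The difference of two such numbers is either even or equal to $\pm g_l$ for some $l>j$. It is never $g_j$, so (P2) holds.

Let $m=\lceil24\ln N\rceil$. There are sets $F_1,\dots,F_N\subseteq[m]$ such that $F_y\not\subseteq F_u\cup F_v$ whenever $y\notin\{u,v\}$, where $u=v$ is allowed. Indeed, independent uniformly random subsets fail with probability at most $N^3(7/8)^m<1$. In particular, every $F_y$ is nonempty.

Each level $i$ owns $m+1$ coordinates, indexed by $\{0\}\cup[m]$, with the following entries.

- A job of level $i$ and label $y$ has entry 1 on $\{0\}\cup F_y$.
- For a job $r'$ of larger level, let $Y$ be the set of labels $y\in[N]$ with $y+b_ig_i\in R(r')$, where $b_i$ is evaluated on $I(r')$. The job $r'$ has entry $1/d$ on $[m]\setminus\bigcup_{y\in Y}F_y$.
- All remaining entries are zero.

Suppose that $h(m+1)\le d$. Two jobs of level $i$ overload coordinate 0. Since $|Y|\le2$, a job of level $i$ and label $y$ overloads one of these coordinates together with $r'$ exactly when $y\notin Y$. For a set of jobs of distinct levels, a coordinate with no entry 1 has load at most $h/d\le1$. Hence (P1) holds.

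Choose the largest $h$ with $h(m+1)\le d$ and $8^{h-1}\le\mu$. Lemma 5.1 with $\kappa=0$ gives a ratio of at least $h/16$, which has the claimed order. If no $h\geq1$ qualifies, then $d$ is bounded by an absolute constant and the claim is trivial. ∎

## 6 Pooling the Migration Budget

When each level has one type, the instances above have few long jobs and many short ones. A pooled budget lets the short jobs pay for moving the long ones. We now determine how much this helps.

Call a job *small* if $\|s(r)\|_\infty\le1/(4d^2)$, and *large* otherwise. By (1), a server holds fewer than $4d^3$ large jobs at a time. Small jobs can be handled without migration.

**Lemma 6.1.** *If all jobs of $\sigma$ are small, a migration-free schedule of cost at most $72\,\mathrm{OPT}_\infty(\sigma)$ can be found in polynomial time.*

*Proof.* Apply Lemma 3.3 with $\Phi_2$, noting that $\Phi_2\le V$. Give each class $\sigma_w$ its own $4w$ servers. Let every job choose a server of its class independently and uniformly at random.

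For $r\in\sigma_w$ and $c\in[d]$, consider the other jobs of $\sigma_w$ that are alive at $a(r)$ and chose the same server as $r$. Let $X_{r,c}$ be their total size in coordinate $c$. For every choice made by $r$, this is a sum of independent variables with the same distribution. Its mean is at most $1/4$ and its variance is at most $1/(16d^2)$.

Reject $r$ if $X_{r,c}>3/4$ for some $c$, and leave the accepted jobs on their chosen servers. This assignment is feasible. Indeed, among the accepted jobs on a server at a given time, take one that arrived last. All the others were alive at its arrival, so the load is at most $3/4+1/(4d^2)\le1$. The accepted jobs cost at most $\sum_w4w\cdot\mathrm{span}(\sigma_w)\le32\,\mathrm{OPT}_\infty$.

The utilization of the rejected jobs is at most
$$Z=\sum_r\mathrm{util}(\{r\})\sum_{c=1}^d4\,(X_{r,c}-\mathbb EX_{r,c})^2,$$
and $\mathbb EZ\le\mathrm{util}(\sigma)/(4d)\le\mathrm{OPT}_\infty/4$. Expanding the squares writes $Z$ as a sum of polynomially many terms, each depending on at most three choices. So the method of conditional expectations finds choices with $Z\le\mathbb EZ$ in polynomial time. Lemma 4.1 then schedules the rejected jobs at cost at most $40\,\mathrm{OPT}_\infty$. ∎

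**Theorem 6.2.** *Let $d\ge1$, $\mu\ge1$ and $\alpha>0$, and put $\nu=\min\{\mu,d+d/\alpha\}$. Then*
$$\bar\gamma_\alpha(d,\mu)=\Theta\Big(\min\Big\{d,\ 1+\frac{\log\nu}{\log(\alpha+2)}\Big\}\Big).$$

*Proof of the upper bound.* We have $\overline{\mathrm{OPT}}_\alpha\le\mathrm{OPT}_{\lfloor\alpha\rfloor}$. So Theorem 4.3 gives the bounds $O(d)$ and $O(1+\log\mu/\log(\alpha+2))$. It remains to prove the bound $O(A)$, where
$$A=1+\frac{\log(d+d/\alpha)}{\log(\alpha+2)} .$$

Schedule the small jobs by Lemma 6.1, and apply Lemma 3.3 with $V$ to the large jobs. It suffices to schedule a class of $m$ large jobs, of $V$-width at most $w$, with at most $\alpha m$ migrations and $O(Aw)$ active servers at any time.

We measure time by counting arrivals. Number the jobs of the class $r_1,\dots,r_m$ in order of arrival. Let $e_i\ge i$ be the number of them that arrive strictly before $f(r_i)$. Form an auxiliary instance in which $r_i$ is alive during $[i,e_i+1)$.

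The jobs alive during $[j,j+1)$ in this instance satisfy $i\le j\le e_i$. They were therefore all alive at $a(r_j)$ originally, and the $V$-width is still at most $w$.

Let $\pi(t)$ count the arrivals in the class up to and including time $t$. If $r_i$ is alive at $t$ originally, then $i\le\pi(t)\le e_i$. Given a schedule of the auxiliary instance, place each job at time $t$ where that schedule places it at time $\pi(t)$. This is feasible and does not increase the largest number of active servers. It adds no migrations, because $\pi$ is nondecreasing.

To schedule the auxiliary instance, put $\tau=4d^3w(1+4/\alpha)$ and split the jobs by their auxiliary durations.

- *Duration at most $w$.* Give each job its own server. Arrival times are distinct integers, so at most $w$ of these servers are active at once.
- *Duration at least $\tau$.* Lemma 4.2(a) uses at most $3w$ active servers. There are at most $2m/\tau$ multiples of $\tau$ in $[1,m+1)$, and at most $4d^3w$ jobs are alive at each. So there are at most $\alpha m/2$ migrations.
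- *Duration strictly between $w$ and $\tau$.* Use Lemma 4.2(b) with $k=\lfloor\alpha/2\rfloor$. This makes at most $\alpha m/2$ migrations and uses at most $3w(1+\log_{2k+2}(\tau/w))$ active servers.

Finally, $\tau/w\le16(d+d/\alpha)^3$ and $2k+2\ge\max\{2,\alpha\}\ge\sqrt{\alpha+2}$. The number of active servers is thus $O(Aw)$.

*Proof of the lower bound.* We may assume $d\ge2$.

*Case 1: $\alpha\ge1/d$.* Put $z=\min\{d,\mu\}$. Since $\nu\le2z^2$, it suffices to prove a lower bound of $\Omega(1+\log z/\log(\alpha+2))$. This is trivial if $z<4$. Otherwise take
$$B=2\lceil\alpha\rceil+2,\qquad h=1+\lfloor\log_M(z/4)\rfloor,$$
and give level $j$ exactly $M^{h-j}$ types. Lemma 5.2 uses $2H\le4M^{h-1}\le d$ coordinates, and all durations are at most $\mu$.

Every level now contains the same number $NM^{h-1}$ of jobs. Consider a schedule within the budget. The mean, over the levels, of the average number of migrations per job in a level is then at most $\alpha$. In each level choose a type with the fewest migrations. Lemma 5.1 with $\kappa=\alpha$ gives
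$$\overline{\mathrm{OPT}}_\alpha\ge\frac h{16}\mathrm{OPT}_{B-1}\ge\frac h{16}\mathrm{OPT}_\infty .$$
This suffices, because $h\ge(1+\log_Mz)/3$ and $M\le8\alpha+16\le(\alpha+2)^4$.

*Case 2: $\alpha<1/d$.* Now $\nu\le2\min\{\mu,1/\alpha\}^2$. Take $B=4$, one type per level, and
$$h=\min\big\{\lfloor d/2\rfloor,\ 1+\lfloor\log_{16}\min\{\mu,1/(2\alpha)\}\rfloor\big\}.$$
The instance of Lemma 5.2 has at most $2N\cdot16^{h-1}$ jobs, so the entire budget is at most $N$. Each level has at least $N$ jobs, so $k_j\le1$ for all $j$. Lemma 5.1 with $\kappa=1$ gives a ratio of at least $h/16=\Omega(\min\{d,1+\log\nu\})$. ∎

## 7 Approximating the Migration-Free Optimum

By Theorem 5.3, an analysis that compares only with $\mathrm{OPT}_\infty$ cannot give an $o(d)$-approximation of $\mathrm{OPT}_0$ for unrestricted $\mu$. We compare instead with the individual servers of an optimal migration-free schedule. The method is greedy covering, which Chekuri and Khanna [5] used for static vector bin packing.

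**Theorem 7.1.** *For every fixed $d$, a migration-free schedule of cost at most $(\ln d+137)\,\mathrm{OPT}_0$ can be found in polynomial time.*

*Proof.* Lemma 6.1 schedules the small jobs at cost at most $72\,\mathrm{OPT}_0$.

Let $U$ be the set of large jobs not yet scheduled. A *candidate* is a pair $(J,Q)$ with the following properties: $J$ is an interval from an arrival time to a later finishing time, the jobs of $Q\subseteq U$ are alive only within $J$, and $Q(t)$ fits for every $t$. Its *density* is $\mathrm{util}(Q)/|J|$.

A densest candidate can be found by dynamic programming. For each $J$, scan the eligible jobs in order of arrival, deciding whether to select each. The state is the set of selected jobs still alive, and for each state we keep the largest utilization selected so far. A state has fewer than $4d^3$ members, so there are $|\sigma|^{O(d^3)}$ states.

While some candidate has density at least 1, take a densest one, put $Q$ on a new server, and delete $Q$ from $U$. This costs at most $|J|$. Charge $|J|$ to the jobs of $Q$ in proportion to their utilization.

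Fix an optimal migration-free schedule of the large jobs. We may assume that each of its servers is active during a single interval. Consider one such server, of cost $c$, and let $W$ be the utilization of its jobs still in $U$. Initially $W\le dc$, by (1). These jobs form a candidate of density $W/c$, so the current step charges at most $\min\{1,c/W\}$ per unit of utilization. The total charge to the jobs of this server is therefore at most
$$\int_0^{dc}\min\{1,c/W\}\,dW=c\,(1+\ln d).$$

When the loop stops, $W<c$ for every such server. Hence $\mathrm{util}(U)\le\mathrm{OPT}_0$, and Lemma 4.1 schedules $U$ at cost at most $64\,\mathrm{OPT}_0$. The total cost is at most $(72+1+\ln d+64)\,\mathrm{OPT}_0$. ∎

Instances in which all jobs are alive during $[0,1)$ are instances of vector bin packing. Sandeep [20] proved that there is a constant $c>0$ such that, unless P = NP, this problem has no polynomial-time $(c\log d)$-approximation for any sufficiently large fixed $d$. Under that assumption, the ratio in Theorem 7.1 is optimal up to a constant factor.

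## 8 Conclusion and open problems

Keeping jobs in place costs a constant factor in one dimension. In $d$ dimensions its worst-case cost is a factor of $\Theta(\min\{d,1+\log\mu\})$, even with complete knowledge of the input, and a single migration per job already exhibits this gap. For unrestricted $\mu$, every fixed per-job budget still loses $\Theta(d)$ against free migration, while one pooled migration per job loses only $\Theta(1+\log d)$.

The following questions remain.

- What is $\gamma_{k,K}(d,\mu)$ when $k<K\le2k$ and $\mu$ is below the threshold of Theorem 5.4?
- Does $\sup_\mu\gamma_{0,\infty}(d,\mu)/d$ converge as $d$ grows, and if so, to what value?
- Is the factor $\log d$ in Theorem 5.5 necessary for sizes in $\{0,1/d,1\}^d$?
- How large is the gap if the migration-free schedule may use servers of capacity $1+\varepsilon$?
- How closely can an online algorithm approach the trade-off of Theorem 6.2?
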